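\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ENTR}{\mathrm{ENTR}}
\newcommand{\MSD}{\mathrm{MSD}}

\begin{document}
\title{A Phase Transition in Event-based Diffusion LMS with Unbounded Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the event-based diffusion LMS strategy of Wang, Tay and Hu, a node broadcasts when its estimate has moved by more than $\sqrt\delta$. We study how the steady-state triggering rate and mean-square deviation (MSD) depend on the threshold $\delta$. The step sizes are fixed and mean-square stable, the data are independent with finite moments, and the regressors have a regular density with full support. The answer is governed by one number $\Gamma$, built from the tail indices of the nodes and the off-diagonal part of the combination matrix. For a scalar parameter, squared regressors with bounded densities, and a combination matrix with nonzero principal minors, we find the exact exponents of both quantities as $\delta\to\infty$. The triggering rate vanishes polynomially if $\Gamma<1$. If $\Gamma>1$, it stays bounded away from zero for all thresholds, and the MSD is of order $\delta$. Both regimes also occur for vector parameters, with a gap between our two conditions. For identically distributed Gaussian data of fixed dimension, a common step size $\mu$, Metropolis weights and bounded degree, the network size that separates the regimes is of order $1/\mu$. Finally, adding a forced broadcast every $T$ iterations gives, for large $\delta$, a total rate of $1/T+O(1/\delta)$ and a bounded MSD. Compulsory transmissions can therefore reduce the total traffic.
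\end{abstract}

\section{Introduction}
Diffusion strategies let a network learn from streaming data by alternating local adaptation with averaging among neighbors \cite{CatSayed,Sayed}. The averaging consumes energy and bandwidth at every iteration. Wang, Tay and Hu \cite{WTH} proposed the event-based adapt-then-combine (EB-ATC) strategy to reduce this cost. A node broadcasts only when the squared distance between its estimate and its last broadcast exceeds a threshold $\delta$, and its neighbors reuse the old value in between. They gave upper bounds on the mean error and the mean-square deviation (MSD), and demonstrated the savings by simulation. They left open how the expected triggering rate depends on $\delta$, which is what one must know to choose the threshold.

Other analyses address related questions. Utlu, Kilic and Kozat \cite{Utlu} study diffusion with level-crossing quantizers. He \emph{et al.} \cite{He} prove that the communication rate of an event-triggered estimator tends to zero when its step sizes and thresholds decay in time. Zhai \emph{et al.} \cite{Zhai} use essentially the trigger of \cite{WTH} in nonconvex learning, and bound the optimization error in terms of the thresholds under a bounded-variance assumption on the gradient noise. Meister \emph{et al.} \cite{Meister} show, in a consensus problem with additive noise, that periodic triggering can outperform event triggering at an equal rate when there are many agents. The gradient noise of LMS also has a multiplicative part. Such noise produces power-law tails \cite{Kesten,Goldie}, as is known for stochastic gradient descent \cite{GSZ,HM} and for its decentralized version with full communication \cite{GHSYZ}. To our knowledge, its effect on the triggering rate has not been determined.

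In this paper, we show that this effect is a phase transition. Consider a homogeneous network with a scalar parameter, fixed stable step sizes, and independent data with finite moments. Suppose that the regressors have continuous densities, positive away from zero, that their squares have bounded densities, and that the combination matrix has nonzero principal minors. Let $\kappa$ be the tail index of a node whose neighbors are silent, and let $r$ be the rank of the combination matrix with its diagonal removed. As $\delta\to\infty$, the steady-state expected network triggering rate (ENTR) and MSD satisfy
\begin{align}
\ENTR=\delta^{-(\kappa-r)_+/2+o(1)},\qquad \MSD=\delta^{(1-(\kappa-r)_+/2)_++o(1)}. \label{eq:intro}
\end{align}
If $r>\kappa$, the ENTR has a positive lower bound that is independent of $\delta$. Theorem~\ref{thm:exact} gives the corresponding law for heterogeneous networks.

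For vector parameters, and for single-sample Gaussian regressors, we prove that both regimes occur but do not find the exact exponents. For homogeneous data, Metropolis weights and bounded degree, every sufficiently large network has a positive lower bound on its rate, uniformly in its size and in $\delta$. We then show that periodic forced broadcasts remove this obstruction. None of the results uses a small step-size approximation.

Section~\ref{sec:model} gives the model. Section~\ref{sec:analysis} analyzes the triggering rate and the MSD, and Section~\ref{sec:forced} treats forced broadcasts. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}. Proofs are in the appendices.

\emph{Notations.} We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, and $t_+=\max\{t,0\}$. A prime marks the value of a process at the next time instant, and $\calF$ denotes the past up to the current one. The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on $\delta$ unless we say so, and they may depend on an auxiliary exponent $\varepsilon\in(0,1/2)$. We write $f\asymp g$ if $cg\le f\le Kg$. Terms $o(1)$ refer to $\delta\to\infty$ with everything else fixed.

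\section{Data Models and Preliminaries}\label{sec:model}
\subsection{Network and Data Model}
The nodes $V=\{1,\dots,N\}$, $N\ge2$, form a connected undirected graph. The neighborhood $\calN_k$ includes $k$. The combination matrix $A=[a_{\ell k}]$ has unit column sums, with $a_{\ell k}>0$ for $\ell\in\calN_k$ and $a_{\ell k}=0$ otherwise. As in \cite{WTH}, $C$ is $A$ with its diagonal set to zero. Node $k$ observes
\begin{align*}
d_k(i)=u_k(i)^\T w^\circ+v_k(i),\qquad w^\circ\in\Real^M,
\end{align*}
and uses a step size $\mu_k>0$. Put $H_k(i)=I_M-\mu_ku_k(i)u_k(i)^\T$. The following assumptions hold throughout.

\begin{Assumption}\label{as:data}
The variables $u_k(i)$ and $v_k(i)$ are mutually independent, have laws that do not depend on $i$, and have finite moments of all orders. Each regressor has a density that is continuous and positive on $\Real^M\setminus\{0\}$. Each noise has zero mean and positive variance.
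\end{Assumption}

\begin{Assumption}\label{as:stable}
There is $\rho_0<1$ with $\E\norm{H_ke}^2\le\rho_0$ for all $k$ and all unit vectors $e$.
\end{Assumption}

\begin{Assumption}\label{as:holder}
There is $\beta\in(0,1]$ with $\Prob(\norm{H_ke}\in I)\le K|I|^\beta$ for all $k$, unit vectors $e$ and intervals $I$.
\end{Assumption}

Assumption~\ref{as:stable} makes each stand-alone filter mean-square stable, and holds for all small enough step sizes. Gaussian regressors satisfy Assumption~\ref{as:holder} with $\beta=1/2$ in every dimension (Appendix~\ref{app:gauss}). If $M=1$ and each $u_k^2$ has a bounded density, it holds with $\beta=1$.

\subsection{EB-ATC Diffusion Strategy}
We use a common constant threshold and identity weighting in the trigger, as in the simulations of \cite{WTH}. Starting from deterministic values $\psi_k(0)=\overline\psi_k(0)$, the strategy is
\begin{align*}
w_k(i)&=a_{kk}\psi_k(i)+\sum_{\ell\ne k}a_{\ell k}\overline\psi_\ell(i),\\
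\psi_k(i+1)&=w_k(i)+\mu_ku_k(i+1)\big(d_k(i+1)-u_k(i+1)^\T w_k(i)\big).
\end{align*}
If $\norm{\psi_k(i+1)-\overline\psi_k(i)}^2>\delta$, node $k$ broadcasts: $\gamma_k(i+1)=1$ and $\overline\psi_k(i+1)=\psi_k(i+1)$. Otherwise $\gamma_k(i+1)=0$ and $\overline\psi_k$ is unchanged. We study
\begin{align*}
\ENTR=\lim_{i\to\infty}\frac1N\sum_k\E\gamma_k(i),\qquad
\MSD=\lim_{i\to\infty}\frac1N\sum_k\E\norm{w^\circ-w_k(i)}^2 .
\end{align*}
Lemma~\ref{lem:steady} shows that these limits exist and do not depend on the initialization.

\subsection{Tail Indices}
Let $\Pi_k(n)=a_{kk}^nH_k(n)\cdots H_k(1)$. Following Kesten \cite{Kesten}, define the tail index
\begin{align*}
\kappa_k=\sup\{p>0:\ \E\norm{\Pi_k(n)}^p\to0\text{ as }n\to\infty\}.
\end{align*}
We have $2\le\kappa_k<\infty$ (Appendix~\ref{app:step}). For $M=1$, it is the positive root of $a_{kk}^{\kappa}\E|1-\mu_ku_k^2|^{\kappa}=1$. For Gaussian regressors and fixed weights, it is of order $1/\mu_k$ as $\mu_k\to0$ (Appendix~\ref{app:gauss}).

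Call a set $S\subseteq V$ \emph{free} if the columns of $C$ indexed by $S$ are linearly independent. Scan the nodes in nondecreasing order of $\kappa_k$, and keep each node whose inclusion leaves the kept set free. This produces a set $S^\circ$ of $\operatorname{rank}C$ nodes. Define
\begin{align*}
\Gamma(S)=\sum_{k\in S}\frac1{\kappa_k},\qquad \Gamma=\Gamma(S^\circ),\qquad
\kappa_-=\min_{k\in S^\circ}\kappa_k,\qquad \kappa_+=\max_{k\in S^\circ}\kappa_k .
\end{align*}
No column of $C$ is zero, so $\kappa_-=\min_{k\in V}\kappa_k$. If all indices equal $\kappa$, then $\Gamma=(\operatorname{rank}C)/\kappa$.

We call $A$ \emph{nondegenerate} if all its principal minors are nonzero. This holds if every $a_{kk}>1/2$, and also if $A$ is symmetric positive definite. Since the minors are polynomials, it holds for almost every choice of weights on a given graph.

\section{Performance Analysis}\label{sec:analysis}
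\subsection{Network Error Recursion Model}
Put $\sigma=\delta^{-1/2}$ and measure the errors in units of the threshold:
\begin{align*}
x_k=\sigma(w^\circ-\psi_k),\qquad z_k=\sigma(w^\circ-\overline\psi_k),\qquad y_k=\sigma(w^\circ-w_k).
\end{align*}
The strategy becomes
\begin{align}
b_k=\sum_{\ell\ne k}a_{\ell k}z_\ell,\qquad y_k=a_{kk}x_k+b_k,\qquad x_k'=H_k'y_k-\sigma\mu_ku_k'v_k', \label{eq:rec}
\end{align}
with $z_k'=x_k'$ if $\norm{x_k'-z_k}>1$, and $z_k'=z_k$ otherwise. Thus $X=(x,z,\gamma)$ is a Markov chain on the states with $\norm{x_k-z_k}\le1$ for all $k$. Define
\begin{align*}
m_k=\norm{y_k}+\sigma,\qquad g_k=(1-\norm{z_k})_+,\qquad \chi_k=1+\mu_k\norm{u_k}^2+\mu_k\norm{u_k}|v_k| .
\end{align*}
A broadcast requires $\norm{x_k'}\ge g_k$. The variable $\chi_k$ has finite moments of all orders, and
\begin{align}
\norm{x_k'}\le\chi_k'm_k,\qquad \norm{x_k'-H_k'y_k}\le\sigma\chi_k'. \label{eq:chi}
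\end{align}

\begin{Lemma}\label{lem:step}
There is $c>0$ such that, given $\calF$, each of the following events has probability at least $c$:
\begin{itemize}
\item[(a)] $\norm{y_k'}\ge2m_k$;
\item[(b)] $\gamma_k'=1$ and $\norm{y_\ell'}\ge1$, provided that $m_k\ge1$ and $\ell\in\calN_k$;
\item[(c)] $\gamma_k'=1$, provided that $g_k\le cm_k$.
\end{itemize}
\end{Lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

Let $\Lambda$ be Lebesgue measure in the variable $z$ on the states with $x=z$, $\max_k\norm{z_k}\le1/4$ and all $\gamma_k=1$.

\begin{Lemma}\label{lem:steady}
For each $\delta>0$ the chain has a unique invariant law $\pi$, and ENTR and MSD exist and equal their values under $\pi$. Let $\lambda_k=\pi(\gamma_k=1)$, and let $\nu$ be $\pi$ conditioned on at least one node broadcasting.
\begin{itemize}
\item[(a)] $\lambda_\ell\ge c\lambda_k$ for $\ell\in\calN_k$, and $\E_\pi\norm{y_k}^2\ge c(\lambda_k+\sigma^2)$.
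\item[(b)] For $\delta\ge1$, we have $\E_\nu\norm{z}^2\le K$ and $\nu\ge c\Lambda$.
\end{itemize}
\end{Lemma}
\begin{proof}See Appendix~\ref{app:steady}.\end{proof}

\subsection{Triggering Rate Analysis}
For nonempty $U\subseteq V$, let $\tau_U$ be the first time $i\ge1$ at which a node of $U$ broadcasts. Let $\lambda_U$ be the stationary probability that some node of $U$ broadcasts, and let $\nu_U$ be $\pi$ conditioned on that event. We omit the subscript when $U=V$, so that $\lambda/N\le\ENTR\le\lambda$. The law $\nu_U$ is invariant for the chain observed at the broadcasts of $U$. Kac's formula \cite[Ch.~10]{MT} states that, for $f\ge0$,
\begin{align}
\E_\pi f=\lambda_U\,\E_{\nu_U}\sum_{i=0}^{\tau_U-1}f(X(i)),\qquad\text{and in particular}\qquad \frac1{\lambda_U}=\E_{\nu_U}\tau_U . \label{eq:kac}
\end{align}
We therefore need the length of a silent period and the law of the state in which it begins. For nonempty $S\subseteq V$, put
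\begin{align*}
q_S=\max_{k\in S}\ \min\{1,\norm{b_k}+\sigma\}^{\kappa_k}.
\end{align*}

\begin{Lemma}\label{lem:hold}
Start the chain from a fixed state.
\begin{itemize}
\item[(a)] If $\calN_k\subseteq U$ for all $k\in S$, then $\E\tau_U\le Kq_S^{-1-\varepsilon}$.
\item[(b)] If $x=z$ and $\max_k\norm{z_k}\le1/4$, then $\E\tau\ge cq_V^{-1+\varepsilon}$.
\end{itemize}
\end{Lemma}
\begin{proof}See Appendix~\ref{app:hold}.\end{proof}

A long silence thus requires all the stored averages $b_k$ to be small together. This explains \eqref{eq:intro}. Making $r$ independent scalar forms smaller than $\eta$ should have probability $\eta^r$, and it yields a silence of length $\eta^{-\kappa}$. As in trap models of statistical physics \cite{Bouchaud}, the behavior changes where the mean length diverges. The difficulty is that the stored values are selected by the trigger, at different random times, from coupled recursions. The next lemma, which is the main step of the paper, controls this selection.

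\begin{Lemma}\label{lem:key}
Let $S$ be free and nonempty, and let $U$ induce a connected subgraph that contains $\calN_k$ for all $k\in S$. Suppose that $A$ is nondegenerate, or that the nodes of $S$ are at graph distance at least $4$ from one another. Then, for all $\delta>0$ and $0<s\le1$,
\begin{align*}
\nu_U(q_S\le s)\le Ks^{\beta\Gamma(S)-\varepsilon}.
\end{align*}
\end{Lemma}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

\begin{Remark}\label{rem:local}
The constants in Lemmas~\ref{lem:step}, \ref{lem:steady}(a), \ref{lem:hold}(a) and~\ref{lem:key} are local. Apart from $\varepsilon$, they depend only on the data laws, step sizes, self-weights and mutual weights of the nodes named in the statement. In the proofs, all other nodes enter only through additive terms on which we condition.
\end{Remark}

\begin{Theorem}\label{thm:rate}
{\rm (Two Regimes)} Suppose that Assumptions~\ref{as:data}--\ref{as:holder} hold. Then
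\begin{align}
\ENTR\le\delta^{-\kappa_-(1-M\Gamma)_+/2+o(1)}. \label{eq:upper}
\end{align}
If $A$ is nondegenerate, then also
\begin{align}
\ENTR\ge\delta^{-\kappa_-(1-\beta\Gamma)_+/2+o(1)}, \label{eq:lower}
\end{align}
and $\inf_{\delta>0}\ENTR>0$ whenever $\beta\Gamma>1$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

The Metropolis rule, $a_{\ell k}=1/\max\{|\calN_k|,|\calN_\ell|\}$ for neighbors $\ell\ne k$, can produce a degenerate matrix. The next result covers it, with constants that do not depend on the network.

\begin{Theorem}\label{thm:large}
{\rm (Large Networks)} Fix a data law and a step size, common to all nodes, that satisfy Assumptions~\ref{as:data}--\ref{as:holder}. Fix an integer $\Delta\ge3$, and let $\bar\kappa$ be the tail index for the self-weight $1/\Delta$. There are $c,K>0$ such that every connected network with Metropolis weights, $\max_k|\calN_k|\le\Delta$ and $N\ge\Delta^3(\lfloor\bar\kappa/\beta\rfloor+1)$ satisfies
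\begin{align*}
\min_k\lambda_k\ge c,\qquad c(1+\delta)\le\MSD\le K(1+\delta)\qquad\text{for all }\delta>0 .
\end{align*}
\end{Theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

\subsection{Mean-square Error Analysis}
In every dimension and for all admissible weights, the MSD is tied to the triggering rate.

\begin{Theorem}\label{thm:msd}
{\rm (Rate and MSD)} Suppose that Assumptions~\ref{as:data}--\ref{as:holder} hold. For each $\varepsilon$ and all $\delta\ge1$,
\begin{align*}
c\,\ENTR\le\frac{\MSD}{\delta}\le K\,\ENTR^{2(1-\varepsilon)/\kappa_+}.
\end{align*}
In particular, $\ENTR\to0$ as $\delta\to\infty$ if and only if $\MSD=o(\delta)$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:msd}.\end{proof}

\begin{Theorem}\label{thm:exact}
{\rm (Exact Exponents)} Suppose that Assumptions~\ref{as:data} and~\ref{as:stable} hold, $M=1$, each $u_k^2$ has a bounded density, and $A$ is nondegenerate. Let $\theta=\kappa_-(1-\Gamma)_+/2$. Then
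\begin{align*}
\ENTR=\delta^{-\theta+o(1)},\qquad \MSD=\delta^{1-\min\{\theta,\ \kappa_-/\kappa_+\}+o(1)} .
\end{align*}
If $\Gamma>1$, then $\ENTR\asymp1$ for all $\delta>0$, and $\MSD\asymp\delta$ for $\delta\ge1$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:msd}.\end{proof}

\begin{Remark}
These are steady-state results. A fixed initialization has $q_V\asymp\sigma^{\kappa_-}$ for large $\delta$. By Lemma~\ref{lem:hold}, the expected time of the first broadcast is then $\delta^{\kappa_-/2+o(1)}$, in every dimension and in both regimes. A network with a large threshold can therefore stay silent throughout a simulation and still have a long-run rate bounded below. We do not estimate this lower bound, and it may be very small when the step size is small.
\end{Remark}

\section{Event-Based Diffusion with Forced Broadcasts}\label{sec:forced}
Suppose now that all nodes also broadcast at every multiple of a period $T$, while the trigger remains in use at the other times. Periodic resets have been used in event-based estimation to bound the disagreement between agents, at the price of extra traffic \cite{Trimpe}. Here they can lower the traffic.

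\begin{Theorem}\label{thm:forced}
Suppose that Assumptions~\ref{as:data} and~\ref{as:stable} hold. For each network and each period $T$ there is $K_T$ such that, for all sufficiently large $\delta$, the modified strategy satisfies
\begin{align*}
\limsup_{n\to\infty}\frac1{nN}\sum_{i=1}^n\sum_k\E\gamma_k(i)\le\frac1T+\frac{K_T}\delta,\qquad
\limsup_{n\to\infty}\frac1{nN}\sum_{i=1}^n\sum_k\E\norm{w^\circ-w_k(i)}^2\le K_T .
\end{align*}
\end{Theorem}
\begin{proof}See Appendix~\ref{app:forced}.\end{proof}

If $\inf_\delta\ENTR>0$, choose $T$ with $1/T<\inf_\delta\ENTR$. For large $\delta$, the modified strategy then transmits less than EB-ATC does with any common constant threshold. Its MSD is $O(1)$, whereas that of EB-ATC with the same threshold is of order $\delta$.

\section{Examples}\label{sec:examples}
\emph{Three behaviors on small rings.} Let $M=1$, and let each node average the LMS gradient over two samples with standard Gaussian regressors and Gaussian noise. In law, this is our model with $u_k^2$ exponential of mean one and $v_k$ Gaussian, so $\beta=1$. Take $\mu_k=1/2$ and a ring of odd length $N$ with weights $(1/4,1/2,1/4)$. Then $\E H_k^2=1/2$, $A$ is positive definite, and $C$ is invertible. For integers $p\ge1$,
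\begin{align*}
\E|H_k|^p=e^{-2}2^{-p}p!+\int_0^2(1-t/2)^pe^{-t}\,dt .
\end{align*}
This is below $481<2^{10}$ for $p=10$, and above $2637>2^{11}$ for $p=11$. Hence $10<\kappa<11$, and Theorem~\ref{thm:exact} gives the following.
\begin{center}
\begin{tabular}{l|l|l}
Ring length & ENTR & MSD\\ \hline
$N=3,5,7$ & $\delta^{-(\kappa-N)/2+o(1)}$ & $\delta^{o(1)}$\\
$N=9$ & $\delta^{-(\kappa-9)/2+o(1)}$ & $\delta^{(11-\kappa)/2+o(1)}$\\
$N=11,13,\dots$ & $\asymp1$ & $\asymp\delta$
\end{tabular}
\end{center}

\emph{Gaussian vector data.} Fix $M$, $\Delta$ and a common Gaussian data law, and use Metropolis weights and a small common step size $\mu$. The self-weights lie in $[1/\Delta,1-1/\Delta]$, so all tail indices are of order $1/\mu$. By \eqref{eq:upper}, the ENTR vanishes polynomially in $\delta$ when $N\le c/\mu$. By Theorem~\ref{thm:large}, it is bounded below when $N\ge K/\mu$. Here $c$ and $K$ do not depend on $\mu$.

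\emph{Stars.} A star has $\operatorname{rank}C=2$. By \eqref{eq:upper}, its ENTR vanishes whenever $\kappa_->2M$, however many leaves it has.

\section{Conclusion}\label{sec:conclusion}
For the unbounded regressors considered here, raising the threshold of EB-ATC need not drive its communication to zero. The outcome depends on the tail indices of the nodes and on the number of linearly independent averages that the network stores. In the scalar setting of Theorem~\ref{thm:exact}, we have located the transition at $\Gamma=1$ and found the exponents of the rate and the MSD. Whether the rate vanishes at $\Gamma=1$ itself is not decided. For $M\ge2$ or $\beta<1$, the exact exponents remain open, and Theorem~\ref{thm:rate} does not determine the regime when $1/M\le\Gamma\le1/\beta$.

\appendices
\section{Gaussian Regressors}\label{app:gauss}
For $M=1$, the event $|H|\in I$ confines $u^2$ to two intervals of length $|I|/\mu$. The density of $u^2$ is at most $K/\sqrt t$, which gives $\beta=1/2$.

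For $M\ge2$, the density of $u$ is at most a constant times a centered isotropic Gaussian density, so it suffices to treat that case. Write $u=R\omega$ with $\omega$ uniform on the sphere and independent of $R$. Then
\begin{align*}
\norm{He}^2=1-\mu R^2(2-\mu R^2)(\omega^\T e)^2 .
\end{align*}
The density of $(\omega^\T e)^2$ is at most $K/\sqrt{t(1-t)}$. Given $R$, the event $\norm{He}\in I$ confines $\norm{He}^2$ to an interval of length $2(1+\mu R^2)|I|$. Its probability is therefore at most
\begin{align*}
K|I|^{1/2}\,\E\big[(1+\mu R^2)^{1/2}R^{-1}|2-\mu R^2|^{-1/2}\big]\le K|I|^{1/2}.
\end{align*}

For the tail index, successive conditioning gives
\begin{align*}
\big(a_{kk}^p\inf_{\norm e=1}\E\norm{He}^p\big)^n\le\E\norm{\Pi_k(n)}^p\le\big(a_{kk}^p\E\norm H^p\big)^n .
\end{align*}
Also $\mu(u^\T e)^2-1\le\norm{He}\le\norm H\le1+\mu\norm u^2$. The $L^p$ norms of $(u^\T e)^2$ and $\norm u^2$ are of order $p$, and $0<a_{kk}<1$. Hence $\kappa_k$ is of order $1/\mu$.

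\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Write $x_k'=m_k\zeta(e)$, where $\zeta(e)=H_k'e_1-e_2\mu_ku_k'v_k'$ and $e=(y_k,\sigma)/m_k$ lies in the compact set $\{\norm{e_1}+e_2=1,\ e_2\ge0\}$. We claim that, uniformly over this set, over balls $B_1,\dots,B_j$ of radius $r$, and over unit vectors $\phi$,
\begin{align}
\Prob(\zeta(e)\notin B_1\cup\dots\cup B_j)&\ge c(j,r)>0, \label{eq:spread}\\
\Prob(\phi^\T\zeta(e)>c)&\ge c. \label{eq:half}
\end{align}
By Fatou's lemma, the probability that $\zeta(e)$ or $\phi^\T\zeta(e)$ lies in a given open set is lower semicontinuous in $(e,\phi)$.

For fixed $e$, the support of $\zeta(e)$ is unbounded. Choose $j+1$ points of it at mutual distances above $2r+2$. The open unit balls around them have probabilities bounded below in a neighborhood of $e$, and one of them is disjoint from $B_1\cup\dots\cup B_j$. A finite cover proves \eqref{eq:spread}.

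By the same compactness argument, \eqref{eq:half} follows if $\Prob(\phi^\T\zeta(e)>0)>0$ for each $(e,\phi)$. If $\phi^\T e_1>0$, take $u$ near zero. If $\phi^\T e_1\le0$ and $e_1\ne0$, take $u$ near a large multiple of $\phi-e_1/\norm{e_1}$. In both cases keep $v$ in a bounded set of positive probability. If $e_1=0$, take $(\phi^\T u)v<0$.

Now condition on $\calF$ and on the new data of all nodes other than $k$. Event (a) holds if $x_k'$ avoids one ball of radius $2m_k/a_{kk}$. Event (b) holds if $x_k'$ avoids the unit ball around $z_k$ and one ball of radius $1/a_{k\ell}$. Both follow from \eqref{eq:spread}. For (c), choose $\phi$ with $\phi^\T z_k=-\norm{z_k}$. On the event in \eqref{eq:half}, $\norm{x_k'-z_k}>cm_k+\norm{z_k}\ge1$. This proves the lemma.

We record two further facts. First, Assumption~\ref{as:stable} gives $\E\norm{\Pi_k(n)}^2\le M\rho_0^n$, and \eqref{eq:spread} gives $\Prob(\norm{\Pi_k(n)}\ge2^n)\ge c^n$. Hence $2\le\kappa_k<\infty$.

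Second, we shall use the following \emph{trial bound}. Let some times be marked by an adapted rule. Suppose that, from each marked time, a stopping time occurs within $n$ steps with conditional probability at least $p$. Then the number of marked times before it exceeds $jn$ with probability at most $(1-p)^j$, and has mean at most $n/p$. To see this, condition at every $n$-th marked time.

\section{Proof of Lemma~\ref{lem:steady}}\label{app:steady}
\emph{Drift.} The noise is centered and independent of the regressor, so
\begin{align}
\E[\norm{x_k'}^2\mid\calF]\le\rho_0\norm{y_k}^2+K\sigma^2,\qquad \Big\lVert y_k-\sum_\ell a_{\ell k}x_\ell\Big\rVert\le1 . \label{eq:second}
\end{align}
Let $(p_k)$ be a positive vector fixed by $A$, and let $\Phi=\sum_kp_k\norm{x_k}^2$. Jensen's and Young's inequalities give $\rho<1$ with
\begin{align}
\E[\Phi'\mid\calF]\le\rho\Phi+K(1+\sigma^2). \label{eq:drift}
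\end{align}

\emph{Minorization.} Let $\calP$ be the transition kernel and $\calA=\{\max_km_k\ge1\}$. We show that, for each $r$,
\begin{align}
\calP^{N+1}(X,\cdot)\ge c\Lambda\qquad\text{on }\calA\cap\{\Phi\le r\}, \label{eq:minor}
\end{align}
uniformly for $\sigma$ in a bounded set. Let $Q=\{k:m_k\ge1\}$. Reveal the new data outside $Q$, and then at the nodes of $Q$ one at a time. Require of each $k\in Q$ that $\norm{x_k'}\ge3$, and that $\norm{\sum_ja_{j\ell}x_j'}\ge2$ for every $\ell$ such that $k$ is the last revealed member of $\calN_\ell$. By \eqref{eq:spread}, all this holds with probability at least $c$. Then $\norm{z_k'}\ge2$ on $Q$, and $\norm{y_\ell'}\ge1$ on $Q$ and its neighbors. After $N$ such rounds, all nodes have $\norm{z_k}\ge2$ and $\norm{y_k}\ge1$. By \eqref{eq:drift} and Markov's inequality, we can also require $\Phi\le K$ and retain probability $c$.

From such a state, $x_k'$ has a density component bounded below on $\norm x\le1/4$. Indeed, fix $v$ in a bounded set of positive probability and put $h=(y_k-x)/\mu_k$, so that $h^\T y_k\ge3/(4\mu_k)$. Let $t$ be the positive root of $t^2-\sigma vt-h^\T y_k=0$. The map $u\mapsto y_k-\mu_ku(u^\T y_k+\sigma v)$ sends $u=h/t$ to $x$. This $u$ stays in a compact subset of $\Real^M\setminus\{0\}$, and the absolute Jacobian $\mu_k^Mt^{M-1}(t+h^\T y_k/t)$ is positive and bounded. The nodes are conditionally independent, and each one that lands in this ball broadcasts. This proves \eqref{eq:minor}.

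\emph{Convergence.} Fix $\sigma$. By Lemma~\ref{lem:step}(a), the chain is in $\calA$ after $\lceil\log_2(1/\sigma)\rceil_+$ steps with probability bounded below. Together with \eqref{eq:drift} and \eqref{eq:minor}, this shows that one power of $\calP$ dominates a multiple of $\Lambda$ on each sublevel set of $\Phi$. Harris' theorem \cite{HaMa} states that a kernel with this property and a drift of the form \eqref{eq:drift} has a unique invariant law $\pi$, with $\E_\pi\Phi<\infty$, and that expectations of functions bounded by $K(1+\Phi)$ converge to their stationary values. Uniqueness gives $\pi\calP=\pi$, and \eqref{eq:drift} extends the convergence to all times.

\emph{Part (a).} Let $\pi_k=\pi(m_k\ge1)$. Lemma~\ref{lem:step}(b) gives $\lambda_k\ge c\pi_k$ and $\pi_\ell\ge c\pi_k$. Lemma~\ref{lem:step}(a) gives $\pi(m_k\ge2^{-j})\le c^{-j}\pi_k$. Hence $\pi_k>0$ and, for a large enough fixed $p\ge2$,
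\begin{align}
\E_\pi\min\{m_k,1\}^p\le K\pi_k . \label{eq:mp}
\end{align}
At a broadcast, $\norm{z_k}>1/2$ or $\norm{z_k'}>1/2$. These two possibilities have equal stationary probability, because $z_k$ and $z_k'$ have the same law and agree when there is no broadcast. Thus $\lambda_k\le2\pi(\norm{x_k}>1/2)\le K\pi_k$, by \eqref{eq:chi} and \eqref{eq:mp}. So $\lambda_k\asymp\pi_k$, and $\lambda_\ell\ge c\lambda_k$. Lemma~\ref{lem:step}(a) also gives $\E_\pi\norm{y_k}^2\ge c\E_\pi m_k^2\ge c\max\{\pi_k,\sigma^2\}$.

\emph{Part (b).} We now have $\pi(\calA)\asymp\lambda$. Apply \eqref{eq:drift} on $\calA$, and \eqref{eq:chi} and \eqref{eq:mp} on its complement:
\begin{align*}
\E_\pi[\Phi';\Phi'>1]\le\E_\pi[\rho\Phi+K;\calA]+K\E_\pi[\max_km_k^p;\calA^c]\le\rho\,\E_\pi[\Phi;\Phi>1]+K\lambda .
\end{align*}
By stationarity, $\E_\pi[\Phi;\Phi>1]\le K\lambda$. This gives $\E_\nu\norm z^2\le K$. It also gives $\pi(\calA\cap\{\Phi\le r\})\ge c\lambda$ for a large fixed $r$. Then \eqref{eq:minor} yields $\pi\ge c\lambda\Lambda$, and so $\nu\ge c\Lambda$.

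\section{Proof of Lemma~\ref{lem:hold}}\label{app:hold}
Let $\hat x_k$ and $\hat y_k$ follow \eqref{eq:rec} with $b_k$ frozen at its initial value. They agree with $x_k$ and $y_k$ before the first broadcast in $\calN_k$.

\emph{Part (a).} Let $k$ attain the maximum in $q_S$, put $\eta=\min\{1,\norm{b_k}+\sigma\}$, and fix $p>\kappa_k$. For every $B>0$ there are $n$ and $t\ge B$ with
\begin{align*}
\Prob(\norm{\Pi_k(n)}>t)\ge Bt^{-p}.
\end{align*}
Otherwise, for $\kappa_k<p_1<p$, the variables $\norm{\Pi_k(n)}^{p_1}$ would be uniformly integrable. They tend to zero in probability, so their means would tend to zero, contrary to the definition of $\kappa_k$.

Apply \eqref{eq:half} with $\phi$ a top right singular vector of the last $n$ factors of $\Pi_k(n+1)$. This gives $\Prob(\norm{\Pi_k(n+1)e}\ge ct)\ge cBt^{-p}$ for every unit vector $e$. Taking $B$ large, we obtain $n_0$ and $h\ge2$ with $\Prob(\norm{\Pi_k(n_0)e}\ge h)\ge h^{-p}$ for all unit $e$. By iteration,
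\begin{align}
\Prob(\norm{\Pi_k(jn_0)e}\ge h^j)\ge h^{-jp},\qquad j\ge1. \label{eq:grow}
\end{align}

Since $\norm{\hat y_k(1)}\ge\norm{b_k}-\chi_k(1)m_k(0)$, there is $i_0\in\{0,1\}$ such that $\norm{\hat y_k(i_0)}+\sigma\ge c\eta$ with probability at least $1/2$. From there, run two copies of $\hat y_k$ with independent data for one step and identical data afterwards. By \eqref{eq:spread}, they differ by at least $c\eta$ after that step with probability at least $c$. Their difference is then multiplied by a copy of $\Pi_k$. By \eqref{eq:grow}, it is at least $2$ at a fixed time $i_1\le K\log(2/\eta)$ with probability at least $c\eta^p$. Both copies have the same law, so $\Prob(\norm{\hat y_k(i_1)}\ge1)\ge c\eta^p$.

On this event, either $\tau_U\le i_1$ or Lemma~\ref{lem:step}(b) applies. Hence $\Prob(\tau_U\le i_1+1)\ge c\eta^p$. The value of $\eta$ does not change before $\tau_U$, so the trial bound gives $\E\tau_U\le K\eta^{-p}\log(2/\eta)$. Take $p=(1+\varepsilon/2)\kappa_k$.

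\emph{Part (b).} We may assume $q_V<1$. Write $\hat x_k(n)=\Pi_k(n)x_k(0)+\xi_k(n)$. The squared norm of the first term is a nonnegative supermartingale, so that term ever exceeds $1/2$ in norm with probability at most $1/4$. For $p=(1-\varepsilon)\kappa_k\ge1$, the submultiplicative sequence $\E\norm{\Pi_k(n)}^p$ tends to zero, and hence decays geometrically. Minkowski's inequality gives
\begin{align*}
\E\norm{\xi_k(n)}^p\le K(\norm{b_k}+\sigma)^p\le Kq_V^{1-\varepsilon}.
\end{align*}
By a union bound, $\norm{\xi_k(n)}\le1/4$ for all $n\le cq_V^{-1+\varepsilon}$ with probability at least $3/4$. The frozen processes are independent. With probability at least $2^{-N}$, all of them have norm at most $3/4$ throughout this time, and then no node broadcasts.

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
It suffices to treat small $s$. We may assume $\sigma\le s^{1/\kappa_k}$ for all $k\in S$, since otherwise the event is empty. Let $L=s^{-\varepsilon_1}$, where $\varepsilon_1>0$ is chosen at the end. Constants in exponents of $L$ will not depend on $\varepsilon_1$. Call a probability \emph{negligible} if it is $O(L^{-p})$ for every $p$, uniformly in $\sigma$ and the initial state.

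Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the positive times at which some node of $U$ broadcasts. Put $J=\lceil L^{K_0}\rceil$, with $K_0$ fixed in Step~1. We prove that, from every initial state,
\begin{align}
\Prob\big(q_S(\tau_J)\le s\big)\le L^Ks^{\beta\Gamma(S)}+\text{a negligible term}. \label{eq:goal}
\end{align}
Integrating against the invariant law $\nu_U$ and taking $\varepsilon_1=\varepsilon/K$ then proves the lemma.

\subsection*{Step 1: Few time instants matter}
Let $R_k=\max\{1,g_k/m_k\}$. Suppose $R_k(i)\le R$, where $R\ge2$. Apply Lemma~\ref{lem:step}(a) repeatedly and then Lemma~\ref{lem:step}(c). This shows that node $k$ broadcasts within $K\log R$ steps with probability at least $R^{-K}$. By the trial bound, for $k\in U$ the number of times in $[\tau_j,\tau_{j+1})$ with $R_k\le R$ has mean at most $R^K$, and exceeds $LR^K$ with probability at most $e^{-L}$.

Call a time \emph{alert} if $R_k\le L^6$ for some $k\in U$. We claim that the following three events fail with negligible probability.
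\begin{itemize}
\item[(E1)] $\chi_k(i+1)\le L\sqrt{R_k(i)}$ for all $k\in U$ and $0\le i<\tau_J$.
\item[(E2)] Every node of $U$ broadcasts at least twice in $[1,\tau_J]$.
\item[(E3)] There are at most $L^K$ alert times before $\tau_J$.
\end{itemize}
For (E1), group the times according to $2^j\le R_k<2^{j+1}$. The failure probability is at most
\begin{align*}
\sum_{k\in U}\sum_{j\ge0}J\,2^{K(j+1)}\,\Prob(\chi_k>L2^{j/2}).
\end{align*}
This is negligible for any fixed $K_0$, because $\chi_k$ has finite moments of all orders. On (E1), inequality \eqref{eq:chi} gives, for $j\ge0$,
\begin{align}
\norm{x_k(i+1)}\ge L^{-j}g_k(i)\quad\Longrightarrow\quad R_k(i)\le L^{2j+2}\ \text{ and }\ \chi_k(i+1)\le L^{j+2}. \label{eq:alert}
\end{align}
Every broadcast satisfies the premise with $j=0$.

For (E2), some node of $U$ broadcasts at least $J/|U|$ times. Of two consecutive broadcast values, one has norm above $1/2$. By \eqref{eq:alert} and \eqref{eq:chi}, on (E1) that value is preceded by a time with $m_k\ge L^{-3}$. So there are at least $\lfloor J/(2|U|)\rfloor$ times before $\tau_J$ with $\max_{k\in U}m_k\ge L^{-3}$. From each such time, use Lemma~\ref{lem:step}(a) until $m_k\ge1$, and then Lemma~\ref{lem:step}(b) along a walk in $U$ that visits every node twice. With probability at least $L^{-K}$, all nodes of $U$ broadcast twice within $K\log L$ steps. This $K$ does not depend on $K_0$. For a large enough $K_0$, the trial bound shows that (E1) holds and (E2) fails with probability at most $e^{-L}$. Fix this $K_0$. Event (E3) follows from the first paragraph with $R=L^6$.

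\subsection*{Step 2: Conditions imposed on the trajectory}
Assume (E1)--(E3) and $q_S(\tau_J)\le s$. For $\ell\in U$, let $t_\ell^-<t_\ell$ be its last two broadcast times in $[1,\tau_J]$. Order $U$ by $t_\ell$, breaking ties by node number.

At time $\tau_J$ we have $\norm{b_k}\le s^{1/\kappa_k}$ for $k\in S$. These $b_k$ are linearly independent scalar combinations of the vectors $z_\ell=x_\ell(t_\ell)$, $\ell\in U$. Process the variables from last to first. If the current variable occurs in a remaining inequality, select one with the smallest tolerance among those that contain it. Use it to eliminate the variable from the others, and set it aside. Each tolerance grows by at most a constant factor, and by independence every inequality is eventually set aside. We obtain a set $P\subseteq U$ of $|S|$ pivot nodes and inequalities
\begin{align}
\norm{x_\ell(t_\ell)-F_\ell}\le K\alpha_{\ell,0}\quad(\ell\in P),\qquad \prod_{\ell\in P}\alpha_{\ell,0}=s^{\Gamma(S)}. \label{eq:pivot}
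\end{align}
The $\alpha_{\ell,0}$ are a permutation of the numbers $s^{1/\kappa_k}$, $k\in S$. Each $F_\ell$ is a linear combination of values $x_k(t_k)$ with $k$ preceding $\ell$. The set $P$, the tolerances and the coefficients depend only on the order and on $s$.

All principal minors of $A$ indexed by subsets of $P$ are nonzero. This is immediate if $A$ is nondegenerate. Under the distance hypothesis, the forms $b_k$ have disjoint supports, so $P$ contains one neighbor of each $k\in S$. These neighbors are pairwise nonadjacent, and the submatrix is diagonal.

Fix $\ell\in P$, and drop the index $\ell$ from $t_\ell$, $t_\ell^-$ and the scales. Define $\sigma\le\alpha_0\le\alpha_1\le\alpha_2\le\alpha_3$ by
\begin{align*}
\alpha_1=\min\{1,\alpha_0+m_\ell(t-1)\},\qquad \alpha_2=\min\{1,\alpha_1+\norm{x_\ell(t-1)}\},\qquad \alpha_3=1 .
\end{align*}
For $j=1,2,3$, say that condition $j$ is \emph{in force} if $\alpha_j\ge L^5\alpha_{j-1}$. Each condition in force constrains one update of node $\ell$, as follows.

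\emph{Condition 1, at time $t$.} This is the inequality in \eqref{eq:pivot}. Since $\alpha_1\le\norm{y_\ell(t-1)}+2\alpha_0$, we have $\norm{y_\ell(t-1)}\ge\alpha_1/2$. Node $\ell$ broadcasts at $t$, so \eqref{eq:alert} applies with $j=0$.

\emph{Condition 2, at time $t-1$.} Here $\alpha_1<1$, and the condition is
\begin{align*}
\norm{y_\ell(t-1)}\le\alpha_1 .
\end{align*}
We have $\norm{x_\ell(t-1)}\ge\alpha_2/2\ge m_\ell(t-1)\ge L^{-2}g_\ell(t-1)$, where the last step uses the broadcast at $t$. Either $\ell$ broadcasts at $t-1$, or $g_\ell(t-2)=g_\ell(t-1)$. In both cases \eqref{eq:alert} gives $R_\ell(t-2)\le L^6$ and $\chi_\ell(t-1)\le L^4$. Hence $\norm{y_\ell(t-2)}\ge\alpha_2/(2L^4)-\sigma\ge L^{-5}\alpha_2$.

\emph{Condition 3, at time $t^-$.} Here $\alpha_2\le L^{-5}$, so $\norm{x_\ell(t-1)}\le\alpha_2$ and $\norm{x_\ell(t)}\le L^2m_\ell(t-1)\le L^2\alpha_2$. The stored value $z_\ell(t-1)=x_\ell(t^-)$ is within distance $1$ of $x_\ell(t-1)$, and at distance above $1$ from $x_\ell(t)$. This gives the condition
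\begin{align*}
\big|\,\norm{x_\ell(t^-)}-1\,\big|\le L^2\alpha_2 .
\end{align*}
In particular $\norm{x_\ell(t^-)}\ge1/2$, so $t^-<t-1$. Node $\ell$ broadcasts at $t^-$, so \eqref{eq:alert} gives $\norm{y_\ell(t^--1)}\ge1/(2L^2)-\sigma\ge L^{-5}$.

Thus distinct conditions are attached to distinct pairs $(\ell,i)$ of a node and a time. If condition $j$ is in force at $(\ell,i)$, its tolerance is at most $KL^2\alpha_{\ell,j-1}$, and
\begin{align}
i-1\text{ is alert},\qquad \norm{y_\ell(i-1)}\ge L^{-5}\alpha_{\ell,j},\qquad \chi_\ell(i)\le L^4 . \label{eq:site}
\end{align}

\subsection*{Step 3: Probability of the conditions}
The times $t_\ell$ are not stopping times, but the successive alert times are. Assign to the trajectory a \emph{record} consisting of:
\begin{itemize}
\item the position of each $t_\ell-1$, $\ell\in U$, in the sequence of alert times, which fixes the order of $U$;
\item the conditions in force and, for each, the position of its time $i-1$ in that sequence;
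\item the dyadic intervals containing $\alpha_{\ell,1}$ and $\alpha_{\ell,2}$, and the bit $\gamma_\ell(t_\ell-1)$, for each $\ell\in P$.
\end{itemize}
By (E3), at most $L^K$ records occur. Fix one, and replace each scale by the upper endpoint of its dyadic interval. This changes the bounds of Step~2 only by constant factors.

Consider the step $i$ that follows one of the recorded alert times, and condition on the past up to $i-1$. The vectors $x_k(i)$ are then independent. Let $Q\subseteq P$ be the set of nodes that carry condition~2 at this step. On trajectories with the given record, for $\ell\in Q$,
\begin{align*}
y_\ell(i)=\sum_{k\in Q}B_{\ell k}x_k(i)+\big(\text{a function of the past and of the new data outside }Q\big),
\end{align*}
where $B_{\ell\ell}=a_{\ell\ell}$ and $B_{\ell k}=a_{k\ell}\gamma_k(i)$ for $k\ne\ell$. The record fixes $B$. The column of a silent node contains only its diagonal entry. Each principal minor of $B$ is therefore a product of self-weights and a principal minor of $A$ indexed within $P$, and is nonzero.

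Order $Q$ by increasing tolerance. Subtracting multiples of earlier rows from later ones makes $B$ upper triangular with nonzero diagonal, and multiplies each tolerance by at most a constant. Only finitely many matrices and orders arise, so the constants are uniform.

Now reveal the new data outside $U$, then on $U\setminus Q$ in the order of Step~2, and finally on $Q$ from its last row to its first. A form $F_\ell$ needed at this step involves only earlier times and preceding nodes with $t_k=i$. Those nodes are not in $Q$, whose members have $t_k=i+1$. Consequently, when a node $\ell$ carrying condition $j$ is reached, the condition confines $x_\ell(i)$ to a known ball or to a known spherical shell around the origin. In either case $\norm{x_\ell(i)}$ must lie in a known interval of length $KL^2\alpha_{\ell,j-1}$. By \eqref{eq:chi} and \eqref{eq:site}, $\norm{H_\ell(i)y_\ell(i-1)}$ must then lie in a known interval of length $KL^4\alpha_{\ell,j-1}$. Assumption~\ref{as:holder} and the lower bound in \eqref{eq:site} show that this has conditional probability at most
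\begin{align*}
K\big(L^9\alpha_{\ell,j-1}/\alpha_{\ell,j}\big)^\beta .
\end{align*}

Multiply these bounds over the nodes and over the recorded stopping times, in increasing order. A condition not in force has $\alpha_{\ell,j-1}/\alpha_{\ell,j}\ge cL^{-5}$, so its ratio can be inserted at the cost of a power of $L$. The ratios then telescope, and the probability of the record is at most
\begin{align*}
L^K\prod_{\ell\in P}\prod_{j=1}^3\Big(\frac{\alpha_{\ell,j-1}}{\alpha_{\ell,j}}\Big)^\beta\le L^Ks^{\beta\Gamma(S)} .
\end{align*}
Summing over the records proves \eqref{eq:goal}.

\section{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:large}}\label{app:rate}
Suppose that $S$ and $U$ satisfy the hypotheses of Lemma~\ref{lem:key} and that $\beta\Gamma(S)>1$. For small $\varepsilon$, \eqref{eq:kac} and Lemmas~\ref{lem:hold}(a) and~\ref{lem:key} give
\begin{align}
1/\lambda_U\le K\E_{\nu_U}q_S^{-1-\varepsilon}\le K\qquad\text{for all }\delta>0 . \label{eq:floor}
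\end{align}

\emph{Theorem~\ref{thm:rate}.} The last assertion is \eqref{eq:floor} with $S=S^\circ$ and $U=V$. For the rest, let $\delta\ge1$, and put $q=q_{S^\circ}$ and $s_0=\sigma^{\kappa_-}=\delta^{-\kappa_-/2}$. Then $q\ge s_0$. If $A$ is nondegenerate, integrating Lemma~\ref{lem:key} over $s_0\le s\le1$ gives
\begin{align}
\E_\nu q^{-t}\le s_0^{-(t-\beta\Gamma)_++o(1)},\qquad t\ge0. \label{eq:negmom}
\end{align}
Since $1/\lambda\le K\E_\nu q^{-1-\varepsilon}$ for every $\varepsilon$, this proves \eqref{eq:lower}.

By the construction of $S^\circ$, each $b_k$ is a linear combination of the $b_\ell$ with $\ell\in S^\circ$ and $\kappa_\ell\le\kappa_k$. Hence
\begin{align}
q_V\le Kq,\qquad\text{and}\qquad \norm b+\sigma\le Kq^{1/\kappa_+}\ \text{ when }q<1 . \label{eq:greedy}
\end{align}
For a small fixed $c_0>0$, let $D$ be the set of states in the support of $\Lambda$ with
\begin{align*}
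c_0s_0^{1/\kappa_k}\le\norm{b_k}\le2c_0s_0^{1/\kappa_k},\qquad k\in S^\circ .
\end{align*}
The vectors $(b_k)_{k\in S^\circ}$ can be completed to linear coordinates for $z$. Lemma~\ref{lem:steady}(b) therefore gives $\nu(D)\ge c\Lambda(D)\ge cs_0^{M\Gamma}$. Since $\sigma\le s_0^{1/\kappa_k}$, we have $q_V\le Ks_0$ on $D$. By Lemma~\ref{lem:hold}(b),
\begin{align}
\E_\nu[\tau;D]\ge cs_0^{M\Gamma-1+\varepsilon}. \label{eq:D}
\end{align}
Together with $1/\lambda=\E_\nu\tau\ge1$, this proves \eqref{eq:upper}.

\emph{Theorem~\ref{thm:large}.} Metropolis weights satisfy $a_{kk}\ge1/\Delta$, so $\kappa_k\le\bar\kappa$. Let $j=\lfloor\bar\kappa/\beta\rfloor+1$. Any given node lies in a connected set $U_0$ of $j\Delta^3$ nodes. A ball of radius $3$ contains at most $\Delta^3$ nodes, so greedy selection finds $S\subseteq U_0$ with $j$ nodes at mutual distances at least $4$. The corresponding columns of $C$ have disjoint nonempty supports. Thus $S$ is free, and $\beta\Gamma(S)>1$.

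Let $U=\bigcup_{k\in U_0}\calN_k$. It is connected and has at most $j\Delta^4$ nodes, so there are only finitely many possibilities for the weights within $U$. By Remark~\ref{rem:local}, \eqref{eq:floor} holds with one constant for all the networks considered. Lemma~\ref{lem:steady}(a), applied along paths in $U$, gives $\lambda_k\ge c$ at the given node. It also gives $\delta\,\E_\pi\norm{y_k}^2\ge c(\delta+1)$.

For the upper bound, let $Y=\max_k(\E_\pi\norm{y_k}^2)^{1/2}$. By \eqref{eq:second}, $Y\le\sqrt{\rho_0}\,Y+K\sigma+1$. Hence $\MSD\le\delta Y^2\le K(1+\delta)$.

\section{Proofs of Theorems~\ref{thm:msd} and~\ref{thm:exact}}\label{app:msd}
We keep $q$, $s_0$ and $D$ from Appendix~\ref{app:rate}, and write $\norm{\cdot}_\pi$ for the norm of $L^2(\pi)$. By \eqref{eq:second}, $\norm{x_k}_\pi\le\norm{y_k}_\pi+K\sigma$. Since $y_k=a_{kk}x_k+b_k$,
\begin{align*}
(1-a_{kk})\norm{y_k}_\pi\le\norm{b_k}_\pi+K\sigma,\qquad \norm{b_k}_\pi\le2\norm{y_k}_\pi+K\sigma .
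\end{align*}
Also $\sigma\le K\norm{y_k}_\pi$ by Lemma~\ref{lem:steady}(a). The vector $b$ is constant between broadcasts, so \eqref{eq:kac} gives
\begin{align}
\MSD/\delta\asymp\E_\pi(\norm b+\sigma)^2=\lambda Z,\qquad Z=\E_\nu[(\norm b+\sigma)^2\tau]. \label{eq:Z}
\end{align}
The states with $q=1$ contribute at most $K$ to $Z$, by Lemmas~\ref{lem:steady}(b) and~\ref{lem:hold}(a).

\emph{Theorem~\ref{thm:msd}.} The lower bound is Lemma~\ref{lem:steady}(a). For the upper bound, \eqref{eq:kac} and Lemma~\ref{lem:hold}(a) give $\E_\pi q^{1+\varepsilon}=\lambda\E_\nu[q^{1+\varepsilon}\tau]\le K\lambda$. By \eqref{eq:Z}, \eqref{eq:greedy}, Jensen's inequality and $\kappa_+\ge2$,
\begin{align*}
\MSD/\delta\le K\lambda+K\E_\pi q^{2/\kappa_+}\le K\lambda^{2/(\kappa_+(1+\varepsilon))}\le K\lambda^{2(1-\varepsilon)/\kappa_+}.
\end{align*}

\emph{Theorem~\ref{thm:exact}.} With $M=\beta=1$, the bounds \eqref{eq:upper} and \eqref{eq:lower} coincide, so $\lambda=s_0^{(1-\Gamma)_++o(1)}$. By Lemma~\ref{lem:hold}(a) and \eqref{eq:greedy}, $Z\le K+K\E_\nu q^{2/\kappa_+-1-\varepsilon}$, which \eqref{eq:negmom} bounds from above. In the other direction, $Z\ge c$ by Theorem~\ref{thm:msd}. Moreover $\norm b\ge c_0s_0^{1/\kappa_+}$ on $D$, so \eqref{eq:D} gives $Z\ge cs_0^{2/\kappa_++\Gamma-1+\varepsilon}$. As $\varepsilon$ is arbitrary,
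\begin{align*}
Z=s_0^{-(1-\Gamma-2/\kappa_+)_++o(1)},\qquad \lambda Z=s_0^{\min\{(1-\Gamma)_+,\ 2/\kappa_+\}+o(1)} .
\end{align*}
Substituting $s_0=\delta^{-\kappa_-/2}$ gives both exponents. The assertions for $\Gamma>1$ follow from Theorems~\ref{thm:rate} and~\ref{thm:msd}.

\section{Proof of Theorem~\ref{thm:forced}}\label{app:forced}
Constants may now depend on $T$, and $\sigma\le1$. At multiples of $T$ we have $x=z$, so $X_n=x(nT)$ is a Markov chain. The drift bound \eqref{eq:drift} remains valid.

\emph{Near the origin.} Let $\tilde X_1$ be the result of one period with the trigger switched off. In that system, $e_k(i)=\E\norm{x_k(i)}^2$ satisfies
\begin{align*}
e_k(i+1)\le\rho_0\Big(a_{kk}e_k(i)+\sum_{\ell\ne k}a_{\ell k}e_\ell(0)\Big)+K\sigma^2,\qquad 0\le i<T .
\end{align*}
Hence $e(T)\le\rho_0Be(0)+K\sigma^2$ entrywise, for an irreducible row-stochastic matrix $B$. Let $W(x)$ be the sum of the $\norm{x_k}^2$ weighted by the left Perron vector of $B$. Then $\E W(\tilde X_1)\le\rho_0W(X_0)+K\sigma^2$.

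Let $h=\max_k\norm{x_k(0)}+\sigma$ and $\Xi=\prod_{i=1}^T(1+\max_k\chi_k(i))$. With or without the trigger, all of $x_k$, $y_k$ and $z_k$ have norm at most $\Xi h$ during the period. A triggered broadcast therefore requires $2\Xi h>1$. It has probability at most $Kh^2$, and
\begin{align*}
\E W(X_1)\le\rho_0W(X_0)+K\sigma^2+Kh^4 .
\end{align*}
So there are $\omega>0$ and $\rho_1<1$ with $\E W(X_1)\le\rho_1W(X_0)+K\sigma^2$ whenever $W(X_0)\le\omega$.

\emph{Away from the origin.} At each step, with probability at least $c$, all nodes satisfy $\norm{x_k'}\le\norm{y_k}/2+K\sigma$. For $y_k\ne0$ it suffices that $u_k'$ be close to $y_k/(\sqrt{\mu_k}\norm{y_k})$ and that $v_k'$ be bounded, and for $y_k=0$ any bounded data suffice. A period of such steps halves $\max_k\norm{x_k}$ up to an additive $K\sigma$. For small $\sigma$, the chain thus moves from a fixed sublevel set of $\Phi$ to $\{W\le\omega\}$ within a bounded number of periods, with probability at least $c$.

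Let $n_*=\min\{n\ge0:W(X_n)\le\omega\}$ and $f(x)=\E_x\sum_{n<n_*}W(X_n)$. By the trial bound, the expected number of visits to that sublevel set before $n_*$ is bounded. Taking the sublevel set large and summing \eqref{eq:drift} up to $n_*$ gives $f\le K(1+W)$. Since $f=0$ on $\{W\le\omega\}$, we have $f\le K_1W$ for a constant $K_1$.

\emph{Combining the two regions.} Choose $\eta>0$ with $(1+\eta K_1)\rho_1<1$, and let $F=\min\{W,\omega\}+\eta f$. If $W(X_0)>\omega$, then $\E f(X_1)=f(X_0)-W(X_0)$, so $\E F(X_1)\le F(X_0)-\eta W(X_0)$. If $W(X_0)\le\omega$, then $F(X_0)=W(X_0)$ and $\E F(X_1)\le(1+\eta K_1)(\rho_1W(X_0)+K\sigma^2)$. In both cases,
\begin{align*}
\E F(X_1)\le F(X_0)-cW(X_0)+K\sigma^2 .
\end{align*}
Summing over the periods shows that the long-run average of $\E W(X_n)$ is at most $K\sigma^2$. In each period, both $\sum_{i,k}\E\norm{y_k(i)}^2$ and the expected number of triggered broadcasts are at most $K\E h^2\le K(\E W(X_n)+\sigma^2)$. The forced broadcasts contribute the rate $1/T$. Since $\sigma^2=1/\delta$, both assertions follow.

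\end{document}
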